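# The exact exponent of typical set decoding for almost every Gallager code near threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typical set decoding of regular Gallager codes on the binary symmetric channel is analysed rigorously. We treat all row and column weights $K>C\ge3$ and all noise levels in an interval just below the replica threshold. There, the probability that a wrong typical sequence satisfies the parity checks decays with the exponent given by the replica symmetric functional at zero entropy. This holds for almost every individual code, as well as for the expurgated ensemble average. The exponent vanishes quadratically at the threshold, and it determines the maximum likelihood exponent of almost every code in the same interval. The width of the interval depends on $K$ and $C$ and is not made explicit.

---

Statistical physics has supplied coding theory with two kinds of prediction. The first concerns typical behaviour, such as thresholds and conditional entropies, and much of it has been proved. The second concerns the rare events that make a decoder fail below its threshold. These are harder to reach, because the relevant saddle point is hidden behind the ferromagnetic one, and because an ensemble average may be carried by exponentially rare codes.

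In this Letter we overcome both difficulties near the threshold. Kabashima, Nakamura and van Mourik [8] predicted the exponent of typical set decoding from the fractional moments of the number of wrong candidates. We prove their formula, with a rule for selecting the saddle point, and show that it describes a single randomly chosen code.

Fix $K>C\ge3$. A Gallager code [6] of length $M$ is generated by giving each bit $C$ sockets and placing the sockets, by a uniformly random bijection, in $n=CM/K$ groups of $K$ slots. Each group is a parity check, and $H$ is the resulting matrix modulo 2. The noise $\sigma^0\in\{\pm1\}^M$ has independent entries, equal to $-1$ with probability $p<1/2$. We put $m=1-2p=\tanh F$ and write $h(p)$ for the binary entropy in nats.

The typical set $\mathcal T$ consists of the vectors whose fraction of entries $-1$ is within $\epsilon_M$ of $p$, where $\epsilon_M\to0$ and $\epsilon_M\sqrt M\to\infty$. A *type II error* occurs when $\sigma^0\in\mathcal T$ and another member of $\mathcal T$ has the same syndrome. Its probability for a given code is $P_{II}(H)$.

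Let $\pi$ be an even probability law on $[-1,1]$, with moments $\pi_l=\int x^{2l}d\pi$. Let $\hat\pi$ be the law of a product of $K-1$ independent samples, so that $\hat\pi_l=\pi_l^{K-1}$. For $0\le\rho\le1$ define

$$X_\rho(\pi)=\int(1+x_1\cdots x_K)^{1+\rho}\prod_jd\pi(x_j),\qquad A_\rho(\pi)=(K-1)\ln X_\rho(\pi)+\rho\ln2,$$

$$Y_\rho(\nu,G)=\int z^{1+\rho}\prod_{j=1}^Cd\nu(y_j),\qquad z=\sum_{\sigma=\pm1}e^{G\sigma}\prod_{j=1}^C(1+\sigma y_j),$$

$$B_\rho(\pi)=\min_G\big[\ln Y_\rho(\hat\pi,G)-(1+\rho)Gm\big]-h(p)-\frac CKA_\rho(\pi).\tag{1}$$

Here $-B_\rho$ is the replica symmetric exponent of [8], written so that the true noise and the $\rho$ replicas enter symmetrically. Its entropy is $\partial_\rho B_\rho$. We have $B_0=0$, and $B_\rho=0$ for the ferromagnetic law, which is uniform on $\{\pm1\}$.

Put $S(\pi)=\partial_\rho B_\rho(\pi)|_{\rho=0}$. The replica threshold is $p_c=\inf\{p:\max_\pi S(\pi)>0\}$. Let $\rho_g(\pi)$ be the first $\rho\in[0,1]$ at which the entropy is nonnegative, or $1$ if there is none, and set

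$$E(p)=\inf\big\{-B_{\rho_g(\pi)}(\pi):\ \pi_1\le1-K^{-4}\big\}.\tag{2}$$

The constraint excludes the ferromagnetic solution.

**Theorem.** *For all $K>C\ge3$ there are $p_0<p_c$ and $c,\delta>0$ such that the following hold for $p_0<p<p_c$, as $M\to\infty$.*

*(i) $-M^{-1}\ln P_{II}(H)\to E(p)$ in probability over $H$. The average of $P_{II}(H)$ over the codes of minimum distance above $\delta M$ has the same exponent.*

*(ii) $c(p_c-p)^2\le E(p)\le c^{-1}(p_c-p)^2$. The infimum in (2) is attained at a solution of the saddle point equations with zero entropy.*

*(iii) The maximum likelihood block error probability satisfies*

$$-M^{-1}\ln P_{ML}(H)\to\min_{p\le w\le p_c}\big[D(w\|p)+E(w)\big]$$

*in probability, where $D$ is the binary relative entropy and $E(p_c)=0$.*

We now relate this to earlier work. The analyses of MacKay [11] and Aji *et al.* [1] use the weight enumerator, which amounts to taking $\rho=1$, and give only bounds. Replica and cavity predictions for maximum likelihood exponents appear in [9,17,14]. Mora and Rivoire [14] treat the exponent of a typical code as well as the average one. The rigorous results in [13,10,7] concern the conditional entropy, which corresponds to the derivative at $\rho=0$.

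Our proof uses interpolation [5,13], with trial fields adapted to the system in the spirit of Barbier and Macris [3]. Replica symmetry for moments of order above one was proved by Talagrand [18] for the Sherrington–Kirkpatrick model. Our Gaussian perturbation is a tilted form of the covariance argument in [4]. We also use endogeny [2] and the Shapley allocation of variance [15].

Lemmas 1–5 analyse the functional. Their main point is that two independent noises sent through the same code decouple exactly. Lemmas 6–9 transfer this analysis to codes, and a second moment argument finishes the proof. The letters $c,L$ denote positive constants that may change from line to line and do not depend on $M$ or on $\Delta=p_c-p$.

We shall treat $J=1$ or $2$ copies together. For $J=2$, the law $\pi$ lives on $[-1,1]^2$, is even in each coordinate, and has marginals $\pi^{(i)}$. The quantities $\rho,G,l$ become pairs, messages are multiplied coordinatewise, and the integrands of $X,Y$ are multiplied over the copies. The terms $\rho\ln2$, $(1+\rho)Gm$ and $h(p)$ are summed over the copies, and $|\rho|=\sum_i\rho_i$. The basic pairing is

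$$\langle\pi,\nu\rangle=\int\prod_i(1+x_iy_i)^{1+\rho_i}d\pi\,d\nu=\sum_lb_l\pi_l\nu_l,\qquad b_l=\prod_i\binom{1+\rho_i}{2l_i}\ge0.$$

Thus $X_\rho(\pi)=\langle\pi,\hat\pi\rangle$. We use the norm and metric

$$\|\nu\|^2=\sum_l\nu_l^2\prod_i(1+2l_i)^{-5/2},\qquad d(\pi,\pi')=\|\hat\pi-\hat\pi'\|.$$

The metric induces weak convergence.

A *mixture* is a probability measure $\lambda$ on laws $\pi$, and $[\pi]$ denotes a point mass. Put $U(\lambda)=\iint d(\pi,\pi')^2d\lambda\,d\lambda$. Define $B_\rho(\lambda)$ by (1), with $A_\rho$ replaced by $|\rho|\ln2$ and $\hat\pi$ replaced by

$$\nu=\int\hat\pi\,X_\rho(\pi)^{-(K-1)/K}d\lambda(\pi).\tag{3}$$

This agrees with (1) on point masses, and it extends $S$ to mixtures.

Let $\Gamma\nu$ be the law of $\tanh(G+\sum_{j<C}\operatorname{artanh}y_j)$ under the weight $z^{1+\rho}\prod d\nu(y_j)$ formed from $C-1$ messages, symmetrized and normalized. We write $\tilde\pi=\Gamma\nu$ when $\nu$ is (3) and $G$ is the minimizer. The saddle point equation is $\pi=\Gamma\hat\pi$. At $\rho=0$ we have $G=F$, and this is density evolution.

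**Lemma 1.** *Let $0\le\rho_i\le1/4$, and let $p$ lie in a compact subset of $(0,1/2)$.*

*(a) $A_\rho$, $B_\rho$ and their first three derivatives in $\rho$ are bounded and jointly continuous. Replacing $\lambda$ by $(1-t)\lambda+t[\pi']$ changes $B_\rho$ and these derivatives by at most $Lt\int d(\pi,\pi')d\lambda$.*

*(b) Moving mass of $\lambda$ from $\pi$ to $\tilde\pi$ increases $B_\rho(\lambda)$ at a rate, per unit mass, of at least*

$$c\sum_i\rho_i\,d(\pi^{(i)},\tilde\pi^{(i)})^2+c\rho_1\rho_2\,d(\pi,\tilde\pi)^2.$$

*For $J=1$ the last term is absent, and $S$ increases at a rate of at least $c\,d(\pi,\tilde\pi)^2$.*

*Proof.* For $l\ge1$ we have $\binom{1+\rho}{2l}\ge c\rho l^{-5/2}$, and its $j$th derivative is $O(l^{-2}\ln^j2l)$. As a function of one of its $C$ arguments, $Y$ equals $\sum_lb_l\nu_l\int z^{1+\rho}x^{2l}$, where $z$ and $x=\tanh(G+\cdots)$ are formed from the other messages. The derivatives of $\tanh^{2l}$ are bounded uniformly in $l$. By Cauchy–Schwarz, $X$, $Y$ and their derivatives are therefore Lipschitz in the stated sense. The minimizing $G$ is bounded, and the Hessian in $G$ there is bounded below. Indeed, it dominates the covariance matrix of the spins under the tilted law. For two copies this matrix is uniformly nondegenerate, because the signs of the messages are independent given their moduli. The implicit function theorem gives (a).

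The derivative of $Y$ in $\nu$ is proportional to $\langle\tilde\pi,\cdot\rangle$. Put $u_l=\tilde\pi_l/X(\tilde\pi)^{1/K}$ and $w_l=\pi_l/X(\pi)^{1/K}$. Up to a factor bounded above and below, the rate in (b) is

$$K-K\sum_lb_lu_lw_l^{K-1}=\sum_lb_l\big[u_l^K+(K-1)w_l^K-Ku_lw_l^{K-1}\big]\ge c\sum_lb_l(u_l^{K-1}-w_l^{K-1})^2.$$

The term $l=0$ controls the difference of the normalizations, so we may replace $u,w$ by $\tilde\pi,\pi$ on the right. This proves (b). For $S$, divide by $\rho$ and let $\rho\to0$. ∎

We shall repeatedly use one more fact. Moving $\lambda$ towards any $[\pi']$ changes $U$ at a rate of at least $-6\int d(\pi,\pi')^2d\lambda$.

**Lemma 2.** *Let $J=1$. Then $0<p_c<1/2$, and at $p=p_c$ there is $\eta>0$ such that $S(\lambda)\le-2\eta U(\lambda)$ for all mixtures. The nonferromagnetic zeros of $S$ form a nonempty compact set $\mathcal P_c$ of fixed points, all with $1-\pi_1\ge(K-1)^{-4}$. For small $\Delta>0$, we have $S(\pi)\le-a_0\Delta$ whenever $\pi_1\le1-K^{-4}$, where $a_0>0$.*

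*Proof.* By Lemma 1(b), every maximizer of $S$, or of $S+2\eta U$ with $\eta$ small, is a point mass at a fixed point. The Bhattacharyya parameter $\beta(\pi)=\int\sqrt{1-x^2}\,d\pi$ of a fixed point satisfies

$$\beta(\pi)=2\sqrt{p(1-p)}\,\beta(\hat\pi)^{C-1},\qquad\beta(\hat\pi)\le\min\{1,(K-1)\beta(\pi)\}.$$

A nonferromagnetic fixed point thus has $\sqrt{1-\pi_1}\ge\beta(\pi)\ge(K-1)^{-2}$, and none exists for small $p$. Near $p=1/2$, the law $\pi^0$ concentrated at zero has $S=h(p)-(C/K)\ln2>0$. Limits of maximizers as $p\downarrow p_c$ belong to $\mathcal P_c$.

Up to terms independent of $p$, $S(\pi)$ is the entropy of a noise bit given $C$ messages of law $\hat\pi$. This is symmetric about $p=1/2$, and strictly concave in $p$ unless $\pi$ is ferromagnetic. Its derivative near $p_c$ is therefore bounded below on the compact set $\pi_1\le1-K^{-4}$. ∎

We next extract information about the computation tree from the maximality of $\pi\in\mathcal P_c$. The tree has branching number $Q=(C-1)(K-1)$. Give all messages their stationary laws, and select one check message at depth $t$. Let $g_t$ be the increase in the second moment at the root when this message is changed from erased to perfect.

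Write $\pi'\preceq\pi$ if $\int f\,d\pi'\le\int f\,d\pi$ for all convex $f$. This is the degradation order, which density evolution and mixing preserve [16].

**Lemma 3.** *Let $p=p_c$.*

*(a) Every $\pi\in\mathcal P_c$ has $\limsup g_t^{1/t}\le1/Q$ and has no atom at $\pm1$.*

*(b) If $\pi$ minimizes $\pi_1$ on $\mathcal P_c$, then $\partial_\rho^2B_\rho(\pi)|_{\rho=0}>0$.*

*Proof.* Let $\omega$ be $\pi^0$ or the ferromagnetic law, and let $0<\varepsilon\le\tau<1/2$. Maximize

$$S\big((\tau-\varepsilon)[\pi]+\varepsilon[\omega]+(1-\tau)\lambda\big)\tag{4}$$

over $\lambda$ supported on $\{\pi'\preceq\pi\}$ in the first case and on $\{\pi'\succeq\pi\}$ in the second. The update $\tilde\pi$ stays in the same set. By Lemma 1(b), the maximizer is a point mass $[\pi^\varepsilon]$ with

$$\pi^\varepsilon=\Gamma\big((\tau-\varepsilon)\hat\pi+\varepsilon\omega+(1-\tau)\hat\pi^\varepsilon\big).\tag{5}$$

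With $\varepsilon$ set to zero in (4), the choice $[\pi^\varepsilon]$ is worse than $[\pi]$ by at least $c\tau d(\pi^\varepsilon,\pi)^2$, by Lemma 2. Restoring $\varepsilon$ changes this difference by at most $L\varepsilon d(\pi^\varepsilon,\pi)$, because $S$ is a $C$-linear form in $\nu$ plus a linear term. Hence $d(\pi^\varepsilon,\pi)\le L\varepsilon/\tau$.

Iterate the map in (5) $t$ times, starting from $\pi$. The result lies between $\pi$ and $\pi^\varepsilon$, so its second moment is within $L\varepsilon/\tau$ of $\pi_1$. Here we used $\pi_1\ge m^2>0$. Differentiate at $\varepsilon=0$. All check messages contribute with the same sign. Keeping those at depth $t$ and adding the two choices of $\omega$ gives $((1-\tau)Q)^{t-1}g_t\le L/\tau$. Since $\tau$ is arbitrary, the first claim follows.

The mass $\alpha$ of $\pi$ on $\{\pm1\}$ is a fixed point of $\chi(\alpha)=1-(1-\alpha^{K-1})^{C-1}$. Suppose $0<\alpha<1$. Russo's formula and the strict Efron–Stein inequality, applied to this OR of ANDs, give $\chi'(\alpha)>1$. For ferromagnetic $\omega$, the corresponding mass $\alpha_\varepsilon$ of $\pi^\varepsilon$ is at least $\alpha$, and it tends to $\alpha$ because $\{\pm1\}$ is closed. Linearizing (5) then gives $(1-\tau)\chi'(\alpha)\le1$, a contradiction for small $\tau$.

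For (b), take $\omega=\pi^0$ and $\tau=\varepsilon$. Limits of $\pi^\varepsilon$ are zeros of $S$ below $\pi$, so minimality gives $\pi^\varepsilon_1\to\pi_1$.

Multiply every message by the true value of its bit. The root message $x$ is then a function of independent inputs: the noise bits above depth $t$, and the messages at depth $t$. Erase each check message with probability $\varepsilon$, and call the new root message $x^\varepsilon$. Both come from posterior means, so

$$\mathbb E(x-x^\varepsilon)^2=\mathbb Ex^2-\mathbb E(x^\varepsilon)^2\le\pi_1-\pi_1^\varepsilon.$$

Expand $x$ in its orthogonal Hoeffding decomposition. Any component involving a boundary message has an input cut off from the root with probability at least $1-(1-\varepsilon)^{t-1}$. It is then orthogonal to $x^\varepsilon$. Thus the total variance of these components is at most $\pi_1-\pi_1^\varepsilon$ in the limit $t\to\infty$. Letting $\varepsilon\to0$ shows that, on the stationary infinite tree, each message is a function of the noise bits below it.

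For a square integrable function $f$ of these bits, with Hoeffding components $f_W$, give bit $a$ the share $\sum_{W\ni a}\mathbb Ef_W^2/|W|$. The shares sum to $\operatorname{Var}f$. The share of $a$ is unchanged by adding a function that does not involve $a$.

Let $f=\ln z$ at a root bit $0$ with $C$ incoming messages, and let $f^*=\ln(1+x_1\cdots x_K)$. Differentiating (1), including the minimization over $G$, gives

$$\partial^2_\rho B_\rho|_{\rho=0}=\operatorname{Var}f-\mathbb Ef_{\{0\}}^2-\frac{C(K-1)}K\operatorname{Var}f^*.$$

Now $f-\ln(1+xy_j)$ does not involve the $j$th branch, where $x$ is the message sent into that branch. Also, $\ln(1+xy_j)$ is a copy of $f^*$, and the $j$th branch contains $K-1$ of its $K$ identically distributed subtrees. That branch therefore has total share $\frac{K-1}K\operatorname{Var}f^*$. Subtracting the $C$ branches leaves

$$\partial^2_\rho B_\rho|_{\rho=0}=\sum_{W\ni0,\ |W|\ge2}\frac{\mathbb Ef_W^2}{|W|}.$$

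The effect on $f$ of flipping the root noise is a strictly monotone function of $\sum_j\operatorname{artanh}y_j$, which is not constant. So the sum is positive. ∎

The next lemma says that the two copies decouple. Put $\Phi\nu=\widehat{\Gamma\nu}$ and $\operatorname{dep}\nu=\|\nu-\nu^{(1)}\otimes\nu^{(2)}\|$. The function dep is Lipschitz on probability laws, and $\Phi$ maps products to products.

**Lemma 4.** *Let $J=2$. Consider a sequence along which $\rho\to0$, both $G_i$ tend to the value of $F$ at $p_c$, and probability laws $\nu$ tend to $\hat\pi$, where $\pi^{(1)},\pi^{(2)}\in\mathcal P_c$. If $\|\Phi\nu-\nu\|\to0$, then eventually $\operatorname{dep}\nu\le L\|\Phi\nu-\nu\|$, with $L$ depending on the sequence.*

*Proof.* The limit $\pi$ is a fixed point. We first show that it is a product. Given the moduli of the messages at depth $t$, the two copies are independent. It suffices to show that, in one copy, the conditional even moments at the root concentrate.

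Let $g$ be the effect of changing one boundary message from erased to perfect on the conditional second moment. Then $g\ge0$ and $\mathbb Eg=g_t$. Since $L_lx^2\pm x^{2l}$ is convex for some $L_l$, any change of that modulus alters the $2l$th moment by at most $L_lg$.

The path to the root is an Ising chain in a field. Its couplings have hyperbolic tangents $u_j$, each a product of $K-2$ side messages. Influence contracts by $|u_j|$ at each step, so $g\le4\prod_{j<t}\mathbb E(|u_j|\mid\text{moduli})$, a product of independent factors. Hölder's and Jensen's inequalities give

$$\mathbb Eg^2\le L\,g_t^{1-1/q}\big(\mathbb E|u|^{q+1}\big)^{(t-1)/q}.$$

There is no atom at $\pm1$, so we can choose $q$ with $Q\,\mathbb E|u|^{q+1}<1$. Lemma 3(a) then gives $Q^t\mathbb Eg^2\to0$. The Efron–Stein inequality proves the required concentration.

To obtain a contraction near this product, we use the dual space of analytic functions on the unit disc, with

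$$\|f\|^2=\sum_j(1+j)^{5/2}|f_j|^2\asymp|f(0)|^2+|f'(0)|^2+\int|f''|^2\sqrt{1-|y|^2}\,d^2y.$$

A check acts on test functions by $f\mapsto f(u\,\cdot)$. A bit acts by $f\mapsto w^af\circ\phi$, where $a=1+\rho$, $w=1+uy$ and $\phi=(u+y)/w$. Both operators are bounded uniformly in $u\in[-1,1]$. For the second, write

$$(w^af\circ\phi)''=w^a\phi'^2f''\circ\phi+2\rho uw^{\rho}\phi'f'\circ\phi+a\rho u^2w^{\rho-1}f\circ\phi.$$

A change of variables in the first term leaves the factor $|\phi'|^{3/2}|w|^{2a}$, which is bounded because $|\phi'|\le2/|w|$. The second term is controlled by $\int|f'|^2$. The third is controlled by $\sup|f|$, using $1-|y|\le|w|$.

Before normalization, $\Phi^t$ is multilinear in its $Q^t$ leaves. Changing one leaf at a time expresses the difference of its values at $\nu$ and $\nu'$ as a linear operator applied to $\nu-\nu'$. Its adjoint is a sum of $Q^t$ averages of tensor products of the operators just described. In particular, $\Phi^t$ is Lipschitz.

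Each path operator is compact, and is norm continuous in the other leaves and in $\rho,G$, as long as the side messages lie in $(-1,1)$. This is because the check restricts $f$ to a smaller disc. By Lemma 3(a), the condition holds almost surely in the limit. Taking $\nu'=\nu^{(1)}\otimes\nu^{(2)}$, the adjoint therefore converges in norm, up to the limiting normalization, to $Q^t\mathcal K_1^t\otimes\mathcal K_2^t$. Here $\mathcal K_i$ is the averaged one-level operator of $\pi^{(i)}$. It is compact and fixes constants.

For an even polynomial $f$, the oscillation of $\mathcal K_i^tf$ on $[0,1]$ is $O(g_t)$. Polynomials are dense, and oscillation is a norm on each finite dimensional spectral subspace modulo constants. By Lemma 3(a), the spectral radius of $\mathcal K_i$ on even functions modulo constants is thus less than $Q^{-1/2}$.

The measure $\nu-\nu'$ annihilates functions of a single coordinate. For a large fixed $t$, it follows that eventually $\operatorname{dep}\Phi^t\nu\le\frac12\operatorname{dep}\nu$. Finally, $\operatorname{dep}\nu\le\operatorname{dep}\Phi^t\nu+L\|\Phi\nu-\nu\|$. ∎

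We can now solve the variational problem below the threshold. It is useful to allow a list of size $e^{sM}$, with $0\le s\le\Delta$. For a large constant $\Lambda$, put $\mathcal I=[\Delta/\Lambda,\Lambda\Delta]$ and

$$E_s=\min_{\pi_1\le1-K^{-4}}\ \max_{\rho\in\mathcal I}\ \mathcal E(\rho),\qquad\mathcal E(\rho)=\rho s-B_\rho(\pi).\tag{6}$$

The law in Lemma 3(b) gives $E_s\le L_1\Delta^2$ for small $\Delta$, with $L_1$ independent of $\Lambda$. Lemma 2 gives $\mathcal E'(0)\ge a_0\Delta$. Since $\mathcal E''$ is bounded, it follows that $E_s\ge c\Delta^2$.

Put $\rho_a=2L_1\Delta/a_0$. Suppose that $\mathcal E(\rho_a)\le L_1\Delta^2$, or that $\mathcal E'$ vanishes in $[0,\rho_a]$. Taylor's theorem gives a point where $\mathcal E''\le-\mathcal E'(0)/\rho_a$. The third derivative is bounded, so $\mathcal E''\le-\mathcal E'(0)/2\rho_a\le-c$ throughout $[0,\Lambda\Delta]$. The maximum of $\mathcal E$ is then its first stationary point, which lies in $[a_0\Delta/L,2\rho_a]$. Fix $\Lambda$ so that this interval is interior to $\mathcal I$.

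This applies to every law that competes in (2) or (6). Hence $E_0=E(p)$, and $E(p)$ is continuous in $p$. Also, a minimizer $\pi^*$ in (6), with maximum at $\rho^*$, satisfies

$$\partial_\rho B_{\rho^*}(\pi^*)=s,\qquad E_{s'}\le E_s+\rho^*(s'-s)+L(s'-s)^2.\tag{7}$$

Thus $E_s$ is semiconcave. At almost every $s$ it is twice differentiable, with derivative $\rho^*$.

For a one-copy mixture define

$$\Psi(\lambda)=\min_{\rho\in\mathcal I}\frac{B_\rho(\lambda)+E_s}{\rho}-s.$$

The function being minimized has second derivative at least $c/\Delta$. Its minimizer $r(\lambda)$ is therefore unique. By Lemma 1(a),

$$\big|r((1-t)\lambda+t[\pi'])-r(\lambda)\big|\le L\Delta t\int d(\pi,\pi')\,d\lambda.\tag{8}$$

Moreover, $r$ is $L$-Lipschitz in $s$, and $r([\pi^*])=\rho^*$. For two copies we put $r(\lambda)=(r(\lambda^{(1)}),r(\lambda^{(2)}))$, where $\lambda^{(i)}$ is the mixture of the $i$th marginals.

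**Lemma 5.** *Fix $0<m_0\le K^{-4}$, and let $\Delta$ be sufficiently small. For $J=1,2$, every mixture with $\int(1-\pi^{(i)}_1)d\lambda\ge m_0$ for each $i$ satisfies*

$$\Theta(\lambda):=B_{r(\lambda)}(\lambda)-|r(\lambda)|s+JE_s+\Delta^{3/2}\sum_iU(\lambda^{(i)})\le0.$$

*Every minimizer in (6) solves the saddle point equation at $\rho^*$.*

*Proof.* For $J=1$, maximize $\Psi+\eta U$ over the permitted mixtures. The maximum is nonnegative, as $[\pi^*]$ shows. We have $\Psi=S+O(\Delta)$. By Lemma 2 and compactness, a maximizer therefore has $\int(1-\pi_1)d\lambda>K^{-4}$, so the constraint is inactive. Lemma 1(b) shows that it is a point mass at a fixed point. For such a point mass, (6) gives $\Psi\le0$. Consequently

$$\Psi(\lambda)\le-\eta U(\lambda),\tag{9}$$

and $[\pi^*]$ is itself a maximizer. This proves the claims for $J=1$.

For $J=2$, suppose that along a sequence $\Delta\to0$ a maximizer $\lambda$ has $\Theta(\lambda)>0$. Put

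$$\psi=\sum_i|\Psi(\lambda^{(i)})|,\qquad\kappa=\int d(\pi,\tilde\pi^{(1)}\otimes\tilde\pi^{(2)})\,d\lambda,\qquad\Omega_\rho=B_\rho(\lambda)-\sum_iB_{\rho_i}(\lambda^{(i)}).$$

The interaction $\Omega$ vanishes if either $\rho_i=0$. It also vanishes for a point mass at a product. Lemma 1(a), applied to $\partial_1\partial_2B$, gives $|\Omega|\le L\Delta^2\kappa$ and $|\nabla_\rho\Omega|\le L\Delta\kappa$. Together with (9), our assumption yields

$$c\Delta\psi<\Omega\le L\Delta^2\kappa.\tag{10}$$

In particular $\psi=O(\Delta)$. Along a subsequence, each $\lambda^{(i)}$ tends to a point mass in $\mathcal P_c$, so the constraints are inactive.

Move $\lambda$ towards $[\tilde\pi]$, and put

$$D_1=\sum_i\int d(\pi^{(i)},\tilde\pi^{(i)})^2d\lambda,\qquad D_2=\int d(\pi,\tilde\pi)^2d\lambda.$$

Either $r_i$ stays at an endpoint of $\mathcal I$, or it is a stationary point, in which case $\partial_\rho B(\lambda^{(i)})-s=\Psi(\lambda^{(i)})$. Maximality, Lemma 1(b) and (8) therefore give

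$$c\Delta D_1+c\Delta^2D_2\le L\Delta\sqrt{D_1}\,(\psi+\Delta\kappa)+6\Delta^{3/2}D_1.$$

Hence $D_2\le L(\psi+\Delta\kappa)^2/\Delta\to0$.

The normalized form of (3) is within $L\sqrt{D_2}$ of its image under $\Phi$. Lemma 4 gives $\kappa\le L\sqrt{D_2}$, and so $\kappa\le L\psi/\sqrt\Delta$. Substituting in (10) gives $c\Delta\psi<L\Delta^{3/2}\psi$, which is impossible. ∎

We now return to codes. In a *system*, each group of slots is a check, is empty, or carries fields. At least $\varepsilon n$ groups are always empty, and $\tau$ is the fraction of groups that are not checks. The $J$ copies share the placement of the sockets and have independent noises, uniform on $\mathcal T$. Using the uniform law changes $P_{II}$ only by a factor $e^{o(M)}$. For the upper bounds we also allow $\mathcal T$ to be the ball of radius $(p+\epsilon_M)M$.

Fields come in blocks of $k$ groups. A block has a label $(\pi,v,\gamma)$, with $v\in\mathbb R^J$ and $\gamma\in\mathbb R$. Each of its slots receives an observation $y$ of law $\prod_i(1+y_i\sigma^{0,i})\hat\pi(dy)$, where $\sigma^{0,i}$ is the noise bit of copy $i$ placed there. In copy $i$, the block gives a candidate $\sigma$ the likelihood $w(\sigma)=\prod_{\rm slots}(1+y_i\sigma)$. Set

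$$\mu(\sigma)=\mathbf 1\{\sigma\in\mathcal T\text{ has the syndrome of the noise}\}\prod_{\rm blocks}e^{-kv_i}w(\sigma).$$

Let $Z$ be the total mass of $\mu$, and let $Z^{\rm far}$ be its mass at distance greater than $\delta M$ from the noise. Expectations in a system include the factor $\prod_{\rm blocks}e^{k\gamma}$.

A block may be *clipped*. This means that $w(\sigma)$ is replaced by zero if it exceeds $e^{k(I(\pi^{(i)})+\zeta)}$, where $I(\pi)=K\int(1+y)\ln(1+y)d\hat\pi$. Outcomes in which this happens to a true noise receive weight zero. With or without clipping, the posterior law of each noise is $\mu/Z$.

We use two kinds of label. The *tangent label* of $\pi$ has $v=\nabla A_r(\pi)$ and $\gamma=r\cdot v-A_r(\pi)$, at $r=r([\pi])$. Since $A_\rho$ is convex in $\rho$,

$$0\le\gamma-\rho\cdot v+A_\rho(\pi)\le L\sum_i\big(\rho_i-r([\pi^{(i)}])\big)^2.\tag{11}$$

The *deletion label* has $\pi=\pi^0$, $v_i=\delta/20$ and $\gamma=-\rho_+\delta/10$.

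The constants are chosen in the following order. Take $\delta<1-2p_c$ small. Take $m_1\le\min(\delta,K^{-4})$ with $2(Km_1)^{\delta/4}\le e^{-1}$, and put $\zeta=m_1^2/20K$. Take $\tau_1\le\delta/2$ and $\rho_+$ small enough for Lemmas 6 and 7, and put $m_0=\tau_1m_1/8$. Finally take $\Delta$ small, and write $\rho_-=\Delta/\Lambda$.

With $\Delta$ and $s$ fixed, we choose in turn: $\varepsilon$ small, a fine finite net of laws, $k$ large, the parameters $\theta$ small and $T_0$ large of Lemma 7, and $M$ large. The symbol $o(1)$ refers to this order of limits. Fewer than $k$ additional groups are left empty for divisibility.

A *test function* is $f(Z)=\exp(M\varphi(M^{-1}\ln Z))$, where $\varphi$ is concave and has a Lipschitz derivative with values in $[\rho_-,\rho_+]$. We call this derivative the slope. Such an $f$ is increasing and concave, with $f(0)=0$. All test functions and label factors used below are at most $e^{L\Delta M}$.

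We first control the codewords near the noise. Let $N$ count the words of weight at most $\delta M$ that satisfy the checks of a system. For $\tau\le\tau_1$, put

$$\Xi=\sum_{\tau\le\tau'\le\tau_1}e^{-\zeta\tau'M}\,\mathbb E[N_{\tau'}\mid\text{present checks}].$$

Here $N_{\tau'}$ is the value of $N$ after further checks are deleted uniformly until the fraction $\tau'$ is reached.

**Lemma 6.** *For $\tau\le\tau_1$, we have $\mathbb EN\le2e^{\zeta\tau M/2}$ and $\mathbb P(\Xi>2M^2)\to0$, without label factors. For $J=1$,*

$$\mathbb E[f(Z^{\rm far});\,\Xi>2M^2]\le\frac2M\,\mathbb Ef(Z^{\rm far})+e^{-cM}.\tag{12}$$

*The full code has minimum distance above $\delta M$ with probability tending to one.*

*Proof.* Fix a set of $u=xM$ bits, with $\tau^2\le x\le\delta$, and place its sockets one at a time. A socket misses the checks with probability at most $2\tau$. It meets an already visited check with probability at most $2Kx$. For a codeword, repeated visits are at least as numerous as first visits. The set is therefore a codeword with probability at most $(3\sqrt{2Kx})^{Cu}$.

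Since $C\ge3$, the expected number of such words is at most $(L_0\sqrt x)^u$, where $L_0=L_0(K,C)$. Take $L_0\sqrt\delta\le1/2$. For $\tau=0$ this proves the last assertion. For $\tau>0$ we count all sets with $x<\tau^2$, which gives the first two assertions when $\tau_1$ is small.

For (12), condition on the noise and on the product $y\sigma^0$ in each field slot. A candidate keeps its weight when two sockets are exchanged at which it agrees with the noise, or two at which it disagrees. For a far candidate, each kind makes up a fraction at least $\delta$ of the sockets.

Start from a placement conditioned on the positions of $Cu\le\delta CM/2$ given sockets. It can be made uniform by $Cu$ successive random exchanges, as in the Fisher–Yates shuffle. Each far candidate keeps its weight throughout with probability at least $(\delta/2)^{Cu}$. Concavity gives $f(tZ)\ge tf(Z)$ for $t\le1$. Thus conditioning on these positions increases $\mathbb Ef(Z^{\rm far})$ by a factor of at most $(2/\delta)^{Cu}$.

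Choose $\delta'\le\delta/2$ with $L_0\sqrt{\delta'}(2/\delta)^C\le1/2$, and then $\tau_1$ small. By the preceding count, words of weight at most $\delta'M$ contribute at most $2M\,\mathbb Ef$ to $\mathbb E[f\Xi]$. The remaining words contribute at most $2M\,2^{-\delta'M}$ to $\mathbb E\Xi$. Markov's inequality gives (12), since $\Delta$ is small. ∎

Call a label *admissible* if it is the deletion label, or a tangent label whose marginals have $1-\pi_1\ge m_1/2$. For one copy,

$$\partial_\rho A_\rho(\pi)|_{\rho=0}-I(\pi)=\sum_{l\ge1}\frac{1+(K-1)\pi_l^K-K\pi_l^{K-1}}{2l(2l-1)}\ge\frac{(1-\pi_1)^2}2.$$

Admissible labels therefore have $v_i\ge I(\pi^{(i)})+K\zeta$. Suppose that all blocks are admissible and clipped, and that $N\le e^{\zeta\tau M+o(1)M}$. Then, for every possible noise,

$$Z-Z^{\rm far}\le e^{o(1)M}.\tag{13}$$

Replica symmetry is obtained from a weak Gaussian observation. In each copy, multiply $\mu(\sigma)$ by $e^{\xi\cdot\sigma-T/2}$, where $\xi$ has mean $T\sigma^0/M$ and covariance $T/M$ times the identity, with $0\le T\le T_0$. Given the other data, this multiplies any partial mass by a factor whose positive and negative moments are bounded in terms of $T_0$. It therefore changes our expectations only by bounded factors. Its effect on $f$ can be computed with the slope frozen at $T=0$, with vanishing relative error.

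**Lemma 7.** *Take a system with an additional empty block, or a sum of such systems. Restrict it to any event determined by the non-Gaussian observations, and weight outcomes by $\prod_if(Z_i)$. Call an outcome bad if the posterior covariance matrix of some copy has $\operatorname{tr}\mathrm{Cov}^2>\theta M^2$. The weighted fraction $\mathrm{bad}(T)$ satisfies*

$$\int_0^{T_0}\mathrm{bad}(T)\,dT\le\frac2{\theta\rho_-}+o(1).$$

*For an outcome that is not bad, let $\rho$ be its slopes. Let $\pi^\mu$ be the symmetrized empirical law of the posterior means at the sockets in empty slots. Filling the block with checks, or with fields of label $(\pi,v,\gamma)$, multiplies its weight on average by*

$$\big(2^{-|\rho|}X_\rho(\pi^\mu)\big)^k\qquad\text{or}\qquad e^{k(\gamma-\rho\cdot v)}\langle\pi^\mu,\hat\pi\rangle^{Kk},\tag{14}$$

*respectively, up to errors that vanish with $k$ fixed. Clipping retains at least half of the second factor.*

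*Proof.* Freeze the slopes and change measure so that $\xi$ is a centred Brownian motion in $T$. The weight becomes proportional to $\prod_iZ_i^{1+\rho_i}$. For one copy, let $\mathbf m$ be the vector of posterior means, $q=|\mathbf m|^2/M$ and $\alpha=\rho(1+\rho)/2$. We have

$$dZ=Z\,\mathbf m\cdot d\xi,\qquad d\mathbf m=\mathrm{Cov}\,(d\xi-\mathbf m\,dT/M).$$

By Itô's formula, the drifts of $Z^{1+\rho}$ and $Z^{1+\rho}q$ are $Z^{1+\rho}$ times

$$\alpha q\qquad\text{and}\qquad\alpha q^2+\big(2\rho\,\mathbf m\cdot\mathrm{Cov}\,\mathbf m+\operatorname{tr}\mathrm{Cov}^2\big)/M^2.$$

The logarithm of the total weight thus has first derivative in $[0,1]$. By Cauchy–Schwarz, its second derivative is at least the weighted mean of $\sum_i\alpha_i\operatorname{tr}\mathrm{Cov}_i^2/M^2$. Integration gives the first assertion.

For any function $|g|\le1$, we have $\sum_a\mathrm{Cov}(\sigma_a,g)^2\le(\operatorname{tr}\mathrm{Cov}^2)^{1/2}$. The block draws $Kk$ sockets uniformly from at least $\varepsilon CM$. By induction, their joint posterior is on average arbitrarily close to a product when $\theta$ is small. An observation of relative likelihood $t$ multiplies the weight by $tf(tZ)/f(Z)=t^{1+\rho}+o(1)$. Averaging gives (14).

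Under the tilted product law, the slots are independent. Each has density at most $2^{2\rho_+}$ relative to its untilted law. The variable $\ln(1+y_i\sigma^{0,i})$ thus has bounded variance, and its mean is within $\zeta/2K$ of $I(\pi^{(i)})/K$ if $\rho_+$ is small. By Chebyshev's inequality, the mean posterior mass removed by clipping is $O(1/k)$. ∎

Hölder's inequality gives $\langle\pi^\mu,\hat\pi\rangle^K\le X_\rho(\pi^\mu)X_\rho(\pi)^{K-1}$. The ratio of the two factors in (14) therefore satisfies

$$\frac{\text{fields}}{\text{checks}}\le e^{k(\gamma-\rho\cdot v+A_\rho(\pi))},\qquad\text{with equality if }\pi=\pi^\mu.\tag{15}$$

In each interpolation below, we choose one $T\le T_0$ for which the average of $\mathrm{bad}(T)$ over all steps is negligible even after multiplication by $e^{O(k)}$.

Put $f_s(Z)=\min\{(Ze^{-sM})^{\rho_-},(Ze^{-sM})^{\rho_+}\}$.

**Lemma 8.** *Let $0<s\le\Delta$. In the system without fields,*

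$$\mathbb E\Big[\prod_{i=1}^Jf_s(Z_i^{\rm far});\ \Xi\le2M^2\Big]\le e^{-M(JE_s-o(1))}.\tag{16}$$

*For $J=1$ the restriction on $\Xi$ can be removed.*

*Suppose next that $J=1$ and some blocks carry the tangent label of a minimizer of (6) at a level $s_0$. The bound then holds with $E_s$ replaced by $E_s-L(s-s_0)^2$. It holds for $Z^{\rm far}$ if $\tau\le\tau_1$ and these blocks are clipped, and for $Z$ if $\tau\ge\tau_1/2$.*

*Proof.* By (12), we may impose the restriction on $\Xi$ whenever $Z^{\rm far}$ is used. Smooth $f_s$ to a test function $f$, at a cost $e^{o(1)M}$, keeping the slope $\rho_+$ below $e^{3sM/4}$.

Replace the checks by fields one block at a time, summing over the label of each new block. Until $\tau$ reaches $\tau_1$, use clipped admissible labels from the net, and require $\Xi\le2M^28^j$ after $j$ steps. Let $\mathcal A$ and $\mathcal A'$ be the totals before and after a step. The deletion label alone shows that $\mathcal A'$ is at least $e^{-k\rho_+\delta/5}$ times the total with the block empty.

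By exchangeability, the block consists of $k$ randomly chosen checks. Call a far candidate *dense* if it differs from the noise on a fraction in $[\delta/4,1-\delta/4]$ of the block's sockets. Each far candidate is dense with probability at least $7/8$. By Markov's inequality, the new restriction on $\Xi$ also holds with probability at least $7/8$. We thus retain at least $5\mathcal A/8$ if we insert that restriction and the dense fraction of $Z^{\rm far}$ in each copy.

Now drop the old restriction, and classify the outcomes with the block empty into four cases.

1. *Some copy has $Z<e^{sM/2}$ before the Gaussian observation.* Under a random grouping of the block's sockets, a dense candidate satisfies the $k$ checks with probability at most $(Kk+1)(1-\delta/4)^k\le e^{-\delta k/5}$. This follows by comparison with independent bits of the same density. By Jensen's inequality, the weight of this copy falls by a factor $e^{-k\rho_+\delta/5}(1+o(1))$. The weight of the other copy cannot increase. These outcomes contribute at most $(1+o(1))\mathcal A'$. In the remaining cases, (13) allows us to replace $Z^{\rm far}$ by $Z$.

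2. *The outcome is bad.* The contribution is at most $e^{O(k)}\mathrm{bad}(T)\mathcal A'$.

3. *Some marginal of $\pi^\mu$ has $1-\pi_1<m_1$.* The new checks are asymptotically independent. Each contains a disagreement between the noise and a posterior sample with probability at most $Km_1$. The mean dense fraction is at most $2^k(Km_1)^{\delta k/4}\le e^{-k}$, so the contribution is at most $(1+o(1))\mathcal A'$.

4. *None of these occurs.* Use the tangent label at the net point nearest to $\pi^\mu$. Equations (11) and (15) bound the contribution by $2e^{o(1)k}\mathcal A'$.

Therefore $\mathcal A\le e^{o(1)k}(L+e^{O(k)}\mathrm{bad}(T))\mathcal A'$.

Once $\tau$ reaches $\tau_1$, or immediately if we began with $Z$, remove the clipping and the restriction, and replace $Z^{\rm far}$ by $Z$. These changes increase the total. Continue with all labels from the net, using only cases 2 and 4, until no checks remain. The accumulated factor is $e^{o(1)M}$, and so is the number of label sequences.

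Fix a sequence. Let $\lambda$ be the empirical law of its $\pi$'s, counting empty groups as $\pi^0$, and put $r=r(\lambda)$. Use $f_s(Z_i)\le(Z_ie^{-sM})^{r_i}$. Bound the indicator of $\mathcal T$ by $\exp(G_i(\sum_a\sigma_a-mM)+o(M))$, where the minimizing $G_i$ is positive.

If the slots drew their laws independently from $\lambda$, they would have the prescribed counts with inverse polynomial probability. With independent draws, the expectation factorizes over the bits. Inserting the weights in (3), the contribution of this sequence is therefore at most

$$\exp\Big\{M\big[B_r(\lambda)-|r|s+o(1)\big]+\sum_{\rm groups}\big(\gamma-r\cdot v+A_r(\pi)\big)\Big\}.$$

Deletion labels make a nonpositive contribution to the sum, and empty groups contribute $O(\varepsilon M)$. By (8) and (11), tangent labels contribute at most $LM\Delta^2\sum_iU(\lambda^{(i)})$. Labels taken at level $s_0$ add at most $LM(s-s_0)^2$. At least a fraction $\tau_1/4$ of the labels are admissible, so Lemma 5 applies and completes the proof. ∎

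**Lemma 9.** *Let $J=1$, and let $E_s$ be twice differentiable at $s\in(0,\Delta)$. In the system without fields,*

$$\mathbb P\big(Z^{\rm far}\ge e^{M(s-o(1))},\ \Xi\le2M^2\big)\ge e^{-M(E_s+o(1))}.\tag{17}$$

*Proof.* In this proof, constants may depend on $s$ and $\Delta$. Use only the tangent label of $\pi^*$. Define $\varphi(s)=E_s$, and let $\varphi'(s')$ equal $\rho^*-2\Lambda'(s'-s)$, truncated to $[\rho_-,\rho_+]$. For large $\Lambda'$, the interval on which there is no truncation lies in $(3s/4,\Delta)$. On that interval,

$$\varphi(s')-E_{s'}+L(s'-s)^2\le-\Lambda'(s'-s)^2/2.$$

Apply Lemma 8 on a fine grid in this interval. Its endpoints also cover the two tails, since $f$ is proportional there to the corresponding $f_{s'}$. In every system covered by that lemma, we obtain

$$\mathbb E\big[f;\ |\text{slope}-\rho^*|\ge t\big]\le e^{-M(t^2/8\Lambda'-o(1))}.\tag{18}$$

Start with unclipped fields in all groups. Tilt the fields at each bit by $z^{1+\rho^*}$, using the minimizing $G$. The mean spin is then $m$. Since $\epsilon_M\sqrt M\to\infty$, Chebyshev's inequality shows that $\mathcal T$ typically carries at least half of the resulting product measure. By (7) and the law of large numbers, $M^{-1}\ln Z\to s$ under the tilt. Undoing the tilt gives

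$$M^{-1}\ln\mathbb Ef(Z)\ge B_{\rho^*}(\pi^*)-\rho^*s+\varphi(s)-o(1)=-o(1).$$

Emptying $\varepsilon n$ groups preserves this bound.

Now turn the fields into checks, one block at a time, using $f(Z)$ until $\tau$ falls to $\tau_1$. Suppose the current total is at least $e^{-Me}$, with $e\ge0$. The total with the next block empty is at least $e^{-Me-O(k)}$. By (18), all but a negligible part of it has $|\text{slope}-\rho^*|^2\le8\Lambda'(e+o(1))$.

Adding checks retains at least $2^{-k}$ of any outcome's weight, and adding fields multiplies it by at most $e^{O(k)}$. Equations (11) and (15) therefore show that $e$ increases in this step by at most

$$\frac{Lk}M(e+o(1))+\frac{e^{O(k)}\mathrm{bad}(T)}M.\tag{19}$$

Gronwall's inequality keeps $e=o(1)$.

At $\tau=\tau_1$, clip the remaining blocks one at a time. By Lemma 7, each step costs a bounded factor on outcomes that are not bad. On every outcome it costs at most $e^{O(k)}$, by Jensen's inequality and the fact that the true noise passes with probability at least $1/2$. The total cost is $e^{o(1)M}$.

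Next replace $Z$ by $Z^{\rm far}$. By (18), we may assume $Z\ge e^{sM/2}$. The event $N>e^{\zeta\tau M}$ has probability at most $2e^{-\zeta\tau M/2}$, which is negligible because $\Delta\ll\zeta\tau_1$. So (13) justifies the replacement.

Continue turning blocks into checks. While $e$ is small, (18) keeps $Z^{\rm far}$ above $e^{sM/2}$, and (12) keeps $\Xi\le2M^2$, outside a negligible fraction of the weight. Thus (13) applies at every step, and (19) remains valid. We reach the system without fields with $e=o(1)$. A last application of (12) and (18) gives (17). ∎

*Proof of the theorem.* Part (ii) follows from the discussion of (6), from (7) and from Lemma 5.

If the minimum distance exceeds $\delta M$, a type II error implies $Z^{\rm far}\ge1$ after $\varepsilon n$ checks are deleted. Lemma 8 bounds the probability of this event by $e^{-M(E_s-\rho_+s-o(1))}$. Let $s\downarrow0$. This proves the upper bound for the expurgated average. Lemma 6 and Markov's inequality give it for almost every code.

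For the lower bound, take $s$ as in Lemma 9. Let $R$ be the conditional probability of the event in (17), given the placement of the sockets. Equation (17), and (16) with $J=2$, give

$$\mathbb ER\ge e^{-M(E_s+o(1))},\qquad\mathbb ER^2\le e^{-M(2E_s-o(1))}.$$

By the Paley–Zygmund inequality, the placements with $R\ge\frac12\mathbb ER$ have probability at least $e^{-o(1)M}$.

We now use Maurey's concentration inequality [12]. If a set of permutations of $CM$ objects has probability at least $e^{-aM}$, then a uniform permutation lies within Hamming distance $L\sqrt a\,M$ of it with probability at least $1-e^{-aM}$. Almost every code therefore differs in only $j=o(1)M$ checks from a system with $R\ge\frac12\mathbb ER$.

Deleting checks can only enlarge a list. Adding $j$ checks splits it into at most $2^j$ classes. The noise is uniform on its list, so with probability at least $1/2$ its class retains a fraction $2^{-j-1}$ of the list. Since $s>0$, the class still contains a wrong candidate. Hence $P_{II}(H)\ge e^{-M(E_s+o(1))}$ with probability tending to one. Letting $s\downarrow0$ proves (i), including the lower bound on the average.

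For (iii), consider the probability that a uniform noise of weight $W$ shares its syndrome with another vector of weight at most $W$. It is nondecreasing in $W$, because the event says that the noise covers at least half of some nonzero codeword. The upper bound just proved, with $\mathcal T$ a ball, bounds this probability by $e^{-M(E(w)-o(1))}$ at $W=\lfloor wM\rfloor$, for $p\le w<p_c$. Summing over $W$, using a finite grid and the continuity of $E$, gives the upper bound on $P_{ML}$.

Conversely, every decoder fails on at least half of each list with two or more members. Apply this to the lists in the typical set at level $w$. Under noise level $p$, that set has probability $e^{-MD(w\|p)+o(M)}$, and its members have probabilities within a factor $e^{o(M)}$ of each other. Part (i) now gives the matching lower bound. ∎

To summarize, near the threshold the zero-entropy replica solution gives the exact rate of type II errors for almost every regular Gallager code with $K>C\ge3$. Maximality of the entropy forces the computation tree to be stable, and this stability makes two independent noises decouple, so that the average and typical exponents coincide. The quadratic law (ii) differs from the linear law found in [8] for $K,C\to\infty$. Our argument does not cover the whole low-noise region. In particular, it does not locate the predicted transition to the union bound.

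\* \* \*
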